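\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{j}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{On Optimum Asymptotic Multiuser Efficiency at Logarithmic Load: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the result of Sedaghat, M\"uller and Marvasti on the optimum asymptotic multiuser efficiency of randomly spread CDMA with $K$ unit-power users, $N$ chips and Binary Phase Shift Keying (BPSK) input. The union bound is summed by the binomial theorem and reduced to a single chip by H\"older's inequality, so that the error vectors need not be separated by weight. The argument treats Gaussian and binary antipodal spreading together. It shows that the efficiency converges to $1$ almost surely as $K\to\infty$ if $3^{K/N}=o(\sqrt N)$, and in particular if $\frac{K}{N\log_3K}$ is bounded by a constant smaller than $\frac12$. For binary antipodal spreading this improves their constant $\frac38$. One further estimate extends the result to independent real chips with any fixed common distribution of zero mean and unit variance. The same method recovers their condition for a random matrix with symmetric, finitely supported entries to be detecting.
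\end{abstract}

\section{Introduction}

The optimum asymptotic multiuser efficiency $\eta$ measures how much of the single user error exponent survives the interference in a CDMA system at low noise \cite{verdu}. For BPSK input and independent and identically distributed (i.i.d.) spreading, Tse and Verd\'u \cite{tse} prove that $\eta\to1$ almost surely when the number of users $K$ grows in proportion to the number of chips $N$. Sedaghat, M\"uller and Marvasti \cite{smm} show that the load $K/N$ may be unbounded. In terms of
\begin{equation}\label{zeta}
\zeta=\frac{K}{N\log_3K},
\end{equation}
they obtain $\eta\to1$ for Gaussian spreading if $\zeta<\frac12$, and for binary antipodal spreading if $\zeta<\frac38$. In the binary case they also give a lower bound on $\eta$ for $\frac38\le\zeta<\frac12$. As in the proofs in \cite{smm}, a condition $\zeta<c$ means here that $\zeta$ is eventually bounded by a constant smaller than $c$.

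The proofs in \cite{smm} are the only ones we know for these results. They estimate a binomial or chi-squared tail for each weight of the error vector, apply Stirling's formula and entropy bounds, and then analyze small and large weights separately. In this paper, one three-step inequality takes the place of this analysis. It reduces the union bound to two moments of one random variable. The resulting proof is self-contained and gives the constant $\frac12$ for both types of spreading. The inequality also applies to the random detecting matrices of Erd\H{o}s and R\'enyi \cite{er}, in the generalized form of \cite{smm}.

The tools are classical. The union bound over error vectors is taken from the works above; related first moment calculations appear in \cite[Sec.~7]{brvv} and \cite[App.~F.4]{cohen}. Bounding small ball probabilities by characteristic functions is the method of Esseen \cite{esseen} and Hal\'asz \cite{halasz}. Summing over all vectors inside a Fourier integral is familiar from number partitioning and discrepancy \cite{bcp,hr}. H\"older's inequality is commonly applied in such integrals across the coordinates of one vector, see \cite[Sec.~7]{taovu}. Our contribution is to apply it across the chips, after the sum over all error vectors has been taken.

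Section~II contains the inequality and the theorems on $\eta$. Section~III deals with detecting matrices, and Section~IV gives the conclusion.

\section{Optimum Asymptotic Multiuser Efficiency}

Consider the channel $\matr y=\matr H\matr b+\matr n$ with input $\matr b\in\{\pm1\}^K$ and white Gaussian noise $\matr n$. The spreading matrix $\matr H$ is $N\times K$, and the variables $\sqrt N H_{i,k}$ are independent copies of a real random variable $\xi$ with zero mean and unit variance. We write $\varphi(\theta)=\E\,\e^{\iu\theta\xi}$, where $\iu=\sqrt{-1}$. Gaussian spreading corresponds to $\varphi(\theta)=\e^{-\theta^2/2}$, and binary antipodal spreading to $\varphi(\theta)=\cos\theta$. Following \cite{smm}, the quantity to be studied is
\begin{equation}\label{eta}
\eta=\min_{\matr x\in\X}\|\matr H\matr x\|^2,\qquad \X=\{\pm1,0\}^K\setminus\{\matr 0\}.
\end{equation}
The weight $|\matr x|$ of an error vector is its number of nonzero entries. All limits are taken as $K\to\infty$ with $N=N(K)$. No assumption is made on the dependence between the matrices for different $K$.

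\subsection{Gaussian and binary antipodal spreading}

We begin with the lemma that evaluates the union bound.

\begin{lemma}\label{sum}
Let $z$ be a random variable with values in $[0,1]$, and let $L=\lceil K/N\rceil$. Then
\begin{equation}\label{sumbound}
\sum_{\matr x\in\X}\left(\E z^{|\matr x|}\right)^N\le 2K\left(\E z+3^L\,\E z^N\right)^N .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $Z=z_1\cdots z_N$ be a product of independent copies of $z$. The left-hand side of \eqref{sumbound} is the expectation of $\sum_{\matr x\in\X}Z^{|\matr x|}=(1+2Z)^K-1$, and
\begin{align}
(1+2Z)^K-1&\le 2KZ\,(1+2Z)^{LN}\label{step1}\\
&\le 2KZ\,(1+3^LZ)^{N}\label{step2}\\
&\le 2K\prod_{i=1}^N z_i\left(1+3^Lz_i^N\right).\label{step3}
\end{align}
Here \eqref{step1} follows from the mean value theorem and $K\le LN$. For \eqref{step2}, expand $(1+2Z)^L$ and use $Z^m\le Z$ for $m\ge1$. Step \eqref{step3} is H\"older's inequality for two-term sums, $1+a\prod_i z_i\le\prod_i(1+az_i^N)^{1/N}$, with $a=3^L$. Now take expectations, using independence and $z^{N+1}\le z^N$.
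\end{IEEEproof}

\begin{theorem}\label{main}
Let the spreading be Gaussian or binary antipodal. If
\begin{equation}\label{load}
3^{K/N}=o\big(\sqrt N\big),
\end{equation}
and in particular if $\zeta<\frac12$, then $\eta$ converges to $1$ almost surely.
\end{theorem}
\begin{IEEEproof}
If $\zeta\le\zeta_0<\frac12$, then $3^{K/N}\le K^{\zeta_0}$ and $N\ge K/\log_3K$, so \eqref{load} holds.

Assume \eqref{load} and fix $\gamma\in(0,1)$. Let $g\sim\mathcal N(0,1)$ be independent of $\matr H$, and put $z=|\varphi(sg)|$. Since $1-|\varphi(\theta)|\sim\theta^2/2$ as $\theta\to0$, Fatou's lemma applied to $(1-z)/s^2$ gives $\E z\le1-s^2/2+o(s^2)$ as $s\to0$. We can therefore fix $s>0$ such that
\begin{equation}\label{first}
\e^{\gamma s^2/2}\,\E z<1 .
\end{equation}
For this fixed $s$,
\begin{equation}\label{high}
\E z^N=O\big(N^{-1/2}\big).
\end{equation}
Indeed, for Gaussian spreading $\E z^N=(1+Ns^2)^{-1/2}$. For binary spreading, $sg$ modulo $\pi$ has a bounded density on $[-\frac\pi2,\frac\pi2]$, and $|\cos\theta|^N\le\e^{-N\theta^2/2}$ on this interval.

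For $\matr x\in\X$, the entries of $\sqrt N\matr H\matr x$ are i.i.d. If $u$ is one of them, then
\begin{equation}\label{fourier}
\E\,\e^{-s^2u^2/2}=\E\,\e^{\iu sgu}=\E\prod_{k=1}^K\varphi(sgx_k)\le\E z^{|\matr x|}.
\end{equation}
The union bound, Markov's inequality for $\e^{-s^2N\|\matr H\matr x\|^2/2}$, and Lemma~\ref{sum} now give
\begin{equation}\label{final}
\Pb(\eta\le\gamma)\le\sum_{\matr x\in\X}\left(\e^{\gamma s^2/2}\,\E z^{|\matr x|}\right)^N
\le2K\left[\e^{\gamma s^2/2}\left(\E z+3^L\,\E z^N\right)\right]^N .
\end{equation}
By \eqref{load} and \eqref{high}, $3^L\,\E z^N\to0$. Hence, by \eqref{first}, the square bracket is eventually at most a constant $\rho<1$. Condition \eqref{load} also gives $K\le N\log_3N\le N^2$ for large $K$. Thus $\Pb(\eta\le\gamma)\le2K\rho^{\sqrt K}$ for large $K$.

On the other hand, $\eta$ is at most the squared norm of each column of $\matr H$. These $K$ squared norms are independent with mean $1$, so $\Pb(\eta\ge1/\gamma)\le\gamma^K$ by Markov's inequality. Both bounds are summable in $K$. By the Borel--Cantelli lemma, almost surely $\gamma<\eta<1/\gamma$ for all large $K$. Letting $\gamma\uparrow1$ along a sequence completes the proof.
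\end{IEEEproof}

Theorem~\ref{main} contains Theorems 1, 2 and 3 of \cite{smm}. The first and third are the convergence results quoted in Section~I. The second states, for binary spreading and $\gamma\in(0,1)$, that $\eta>\gamma$ in the limit if $\zeta<(4-\gamma)/8$. It follows because $(4-\gamma)/8<\frac12$.

The two terms in \eqref{final} have a simple meaning. The term $\E z$ is the Chernoff bound for one user alone. In the term $3^L\,\E z^N$, the $3^L$ error patterns of the $L$ users per chip are weighed against a factor of order $N^{-1/2}$. This accounts for both the base $3$ and the constant $\frac12$.

\subsection{Exact efficiency and general spreading}

The two extensions in this part are not needed for Theorem~\ref{main}. The proof in \cite{smm} for binary spreading shows that $\eta$ eventually equals $1$ when $\zeta<\frac38$. This also holds under \eqref{load}.

\begin{theorem}\label{exact}
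For binary antipodal spreading under \eqref{load}, almost surely $\eta=1$ for all large $K$.
\end{theorem}
\begin{IEEEproof}
Vectors of weight $1$ have $\|\matr H\matr x\|^2=1$, so $\eta\le1$ and they may be omitted from the union bound for $\Pb(\eta<1)$. Accordingly, replace \eqref{step1} by Taylor's bound
\[
(1+2Z)^K-1-2KZ\le2K^2Z^2(1+2Z)^{LN}.
\]
Steps \eqref{step2}, \eqref{step3} and \eqref{fourier} then give
\[
\Pb(\eta<1)\le2K^2\left[\e^{s^2/2}\left(\E z^2+3^L\,\E z^N\right)\right]^N .
\]
By Fatou's lemma, $\E z^2\le1-s^2+o(s^2)$, so we can fix $s>0$ with $\e^{s^2/2}\,\E z^2<1$. The bound is then summable as before, and the Borel--Cantelli lemma applies.
\end{IEEEproof}

\begin{theorem}\label{general}
Let $\xi$ have any fixed real distribution with zero mean and unit variance. Under \eqref{load}, $\eta$ converges to $1$ almost surely.
\end{theorem}
\begin{IEEEproof}
Apart from its mean and variance, the distribution of $\xi$ enters the proof of Theorem~\ref{main} only through \eqref{high}. The Appendix proves \eqref{high} for every such $\xi$.
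\end{IEEEproof}

\section{Random Detecting Matrices}

A matrix $\matr H$ is detecting for a binary input set $\{a,b\}$, $a\ne b$, if it is injective on $\{a,b\}^K$. Equivalently, $\matr H\matr x\ne\matr 0$ for all $\matr x\in\X$. Lemma~\ref{sum} also yields \cite[Theorem~4]{smm}. The proof there quotes a local probability estimate from \cite{alishahi}; below, the required bound is derived directly.

\begin{theorem}\label{detecting}
Let the entries of $\matr H$ be i.i.d.\ with a fixed symmetric distribution $\psi$ whose support $\Sigma\subset\mathbb C$ is finite and different from $\{0\}$. Let $r$ be the dimension of the span of $\Sigma$ over $\mathbb Q$. If $3^{K/N}=o(N^{r/2})$, and in particular if $\zeta<\frac r2$, then almost surely $\matr H$ is detecting for all large $K$.
\end{theorem}
\begin{IEEEproof}
If $\zeta\le\zeta_0<\frac r2$, then $3^{K/N}\le K^{\zeta_0}$ and $N\ge K/(\zeta_0\log_3K)$, so $3^{K/N}=o(N^{r/2})$.

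Identify the additive group generated by $\Sigma$ with $\mathbb Z^r$. Let $\matr\theta$ be uniform on $[0,2\pi)^r$, and put $z=\big|\sum_{d\in\Sigma}\psi(d)\e^{\iu\langle\matr\theta,d\rangle}\big|$. By Fourier inversion, each entry of $\matr H\matr x$ vanishes with probability at most $\E z^{|\matr x|}$. The union bound and Lemma~\ref{sum} give
\begin{equation}\label{det}
\Pb(\matr H\text{ is not detecting})\le2K\left(\E z+3^L\,\E z^N\right)^N .
\end{equation}
Choose linearly independent $d_1,\dots,d_r\in\Sigma$. The angles $U_k=\langle\matr\theta,d_k\rangle$ are independent and uniform modulo $2\pi$, because $\E\,\e^{\iu\sum_km_kU_k}=0$ for every nonzero integer vector $(m_k)$. Let $c=\min_k\psi(d_k)^2>0$. Keeping only the pairs $(d_k,-d_k)$ in the following sum, we obtain
\[
1-z^2=\sum_{d,d'\in\Sigma}\psi(d)\psi(d')\big(1-\cos\langle\matr\theta,d-d'\rangle\big)\ge2c\sum_{k=1}^r\sin^2U_k .
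\]
Thus $z\le\prod_k\e^{-c\sin^2U_k}$. It follows that $\E z<1$ and, since $|\sin t|\ge2|t|/\pi$ for $|t|\le\frac\pi2$, that $\E z^N=O(N^{-r/2})$. The hypothesis gives $3^L\,\E z^N\to0$, and $K\le N^2$ for large $K$. So \eqref{det} is summable, and the Borel--Cantelli lemma completes the proof.
\end{IEEEproof}

\section{Conclusion}

A single inequality, Lemma~\ref{sum}, bounds the contribution of all error vectors at once. For BPSK input with unit powers, it gives $\eta\to1$ almost surely when $3^{K/N}=o(\sqrt N)$, for i.i.d.\ real spreading with any fixed distribution of zero mean and unit variance. It also gives the condition $\zeta<\frac r2$ for random detecting matrices with symmetric entries whose finite support has rank $r$. These conditions are sufficient; no converse is claimed.

\appendix[Proof of \eqref{high} for General Spreading]

The estimate is a form of the Kolmogorov--Rogozin inequality \cite{esseen}, and the use of the triangle inequality below follows Hal\'asz \cite{halasz}. Let $Y=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$, and define the continuous function
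\[
D(\theta)=\left(\E\,|1-\e^{\iu\theta Y}|^2\right)^{1/2}=\left(2-2|\varphi(\theta)|^2\right)^{1/2}.
\]
The triangle inequality in mean square gives $D(\theta-\theta')\le D(\theta)+D(\theta')$. Since $D(\theta)^2\sim2\theta^2$ as $\theta\to0$, there is a $\delta>0$ such that $D(\theta)\ge|\theta|$ for $|\theta|\le\delta$.

Let $I$ be a closed interval of length $\delta$, and let $\theta_I$ minimize $D$ on $I$. For $\theta\in I$ we have $|\theta-\theta_I|\le D(\theta-\theta_I)\le2D(\theta)$. Together with $|\varphi|\le\e^{-D^2/4}$, this yields
\[
\int_I|\varphi(\theta)|^N\,d\theta\le\int_{\mathbb R}\e^{-N(\theta-\theta_I)^2/16}\,d\theta=4\sqrt{\pi/N}.
\]
The maxima of the density of $sg$ over the intervals $[m\delta,(m+1)\delta]$, $m\in\mathbb Z$, have a finite sum $M$. Hence $\E|\varphi(sg)|^N\le4M\sqrt{\pi/N}$, which is \eqref{high}.

\end{document}
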